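\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{E}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{\Large A Short Proof of the Nearest Neighbor\\ Sparsification Guarantee for Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing

\maketitle

\begin{abstract}
Large facility location problems are often made tractable by discarding all but the $t$ largest benefits of each item. Lindgren, Wu, and Dimakis proved that, when $k$ of $n$ candidates are to be selected, $t = O(\frac{n}{\alpha k}\log\frac{n}{\alpha k})$ preserves the optimum within a factor of $1+\alpha$. We prove this in a few lines by independently resampling each element of an optimal solution. The argument streamlines a random exchange that Bateni, Esfandiari, and Mirrokni used for maximum coverage. It needs no lemmas, no submodularity, no reduction, and no rounding. It gives the explicit threshold $\frac{n}{k}(1+\frac{1}{\alpha})\ln(1+\frac{1}{\alpha})$, and we show that the constant in this threshold is optimal for every $\alpha$.
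\end{abstract}

\section{Introduction}

An instance of the facility location problem consists of a set $V$ of $n$ columns, a set $I$ of $m$ rows, a nonnegative \textit{benefit} matrix $C \in \mathbb{R}^{I \times V}$, and an integer budget $1 \leq k \leq n$. Each row is served by its best selected column, so a selection $A \subseteq V$ is worth
\[
F(A) = \sum_{i \in I}\max_{v \in A} C_{iv},
\]
with $F(\emptyset) = 0$. We write $\OPT$ for the largest value of $F(A)$ with $\vert A \vert \leq k$. In data summarization the entries of $C$ are similarities, and a good selection contains a close representative of most items.

The greedy algorithm achieves $(1 - 1/e)\OPT$ \cite{nemhauser}, but it reads all $nm$ benefits. To avoid this, Wei et al.~\cite{wei} suggested keeping only the $t$ largest entries of each row. Lindgren et al.~\cite[Theorem 1]{lindgren} justified this for every nonnegative matrix: once $t$ exceeds a threshold of order $\frac{n}{\alpha k}\log\frac{n}{\alpha k}$, an optimal solution of the sparse instance is worth at least $\frac{1}{1+\alpha}\OPT$.

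\textbf{Our Contributions:} We give a simpler proof of this theorem.
\begin{itemize}
\item The proof makes one independent random choice for each element of an optimal solution, then looks at one row at a time. It uses only linearity of expectation and $1 - x \leq e^{-x}$.
\item It treats all real benefits, all $k$, and all $\alpha > 0$ at once, and its threshold has neither $n$ nor $m$ inside the logarithm.
\item A separate lower bound shows that this threshold cannot be reduced by any constant factor. This closes the logarithmic gap in \cite{lindgren} when the number of rows is unrestricted.
\end{itemize}

\section{Related Work}\label{related}

The proof of Lindgren et al.~\cite{lindgren} first enlarges the optimal solution and then shrinks it. A dominating set bound, proved by sampling and alteration as in \cite{alon}, supplies $\alpha k$ columns that include a nearest neighbor of \textit{every} row. That bound is inverted to find $t$. Two further lemmas on optimal sets of submodular functions then bring the size from $(1+\alpha)k$ back to $k$. Our proof never exceeds the budget and does not need to cover all rows simultaneously, so it has no counterpart to these steps.

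The closest argument to ours is due to Bateni, Esfandiari, and Mirrokni \cite[Lemma 2.4]{bateni-streaming}. For maximum coverage, where benefits are $0$ or $1$, they show that capping the degree of each row at $\frac{n}{\varepsilon k}\ln\frac{1}{\varepsilon}$ loses at most an $\varepsilon$ fraction of the optimum. They delete $\varepsilon k$ random members of an optimal solution, add $\varepsilon k$ random columns, and consider rows of low and high degree separately. The idea of trading part of the optimum for random columns is theirs, as are the two-case analysis and the form of the threshold.

In a companion paper \cite[Theorem 11]{bateni-distributed}, the same authors reduce benefits in $[0,1]$ that are multiples of $1/U$ to coverage by splitting each row into $U$ binary rows. The two results can be combined into a proof of the theorem of \cite{lindgren}. We have not seen this written down, but it is the shortest route from earlier work that we know. Besides the coverage lemma, it requires splitting the rows, checking that nearest neighbor sparsification is a valid degree cap on every copy, extending to real benefits, and handling the case where $\varepsilon k$ is not an integer.

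Two changes remove all four of these steps. We compare each row with a single number, the benefit it receives in the optimum, so the rows need not be split or discretized. We also replace the deletion and insertion stages by independent resampling in place, which respects the budget for every real $\varepsilon$. The resulting proof of the whole theorem is no longer than the proof of the coverage lemma alone.

\section{Guarantees for $t$-Nearest Neighbor Sparsification}

For an integer $t \geq 1$, let $N_i$ be the set of columns holding the $t$ largest entries of row $i$, with ties broken arbitrarily. We assume $t \leq n$, since otherwise nothing is discarded. Let $C^{(t)}_{iv} = C_{iv}$ for $v \in N_i$ and $C^{(t)}_{iv} = 0$ otherwise. Let $F^{(t)} \leq F$ be the objective defined by $C^{(t)}$, and let $O_t$ be any maximizer of $F^{(t)}$ among sets of size at most $k$.

\begin{theorem}\label{main-theorem}
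Let $\alpha > 0$. If
\[
t \geq t^*(\alpha) = \frac{n}{k}\left(1 + \frac{1}{\alpha}\right)\ln\left(1 + \frac{1}{\alpha}\right),
\]
then $F(O_t) \geq F^{(t)}(O_t) \geq \frac{1}{1+\alpha}\OPT$.
\end{theorem}

\begin{proof}
Put $\varepsilon = \frac{\alpha}{1+\alpha}$, so that the hypothesis reads $e^{-\varepsilon t k/n} \leq \varepsilon$. Take an optimal solution $o_1, \ldots, o_k$ for $F$. Independently for each $j$, with probability $\varepsilon$ replace $o_j$ by a uniformly random column of $V$. The resulting set $A$ has at most $k$ elements.

Fix a row $i$, and let $o$ be its best column among $o_1, \ldots, o_k$. Say that the row \textit{loses} if $\max_{v \in A} C^{(t)}_{iv} < C_{io}$.
\begin{itemize}
\item If $o \in N_i$, the row loses only if $o$ is replaced, which has probability $\varepsilon$.
\item If $o \notin N_i$, every column in $N_i$ is at least as good as $o$. So the row loses only if no $o_j$ is replaced by a column in $N_i$, which has probability $(1 - \varepsilon t/n)^k \leq e^{-\varepsilon t k/n} \leq \varepsilon$.
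\end{itemize}
Thus row $i$ contributes at least $(1-\varepsilon)C_{io}$ to $\E F^{(t)}(A)$. Summing over the rows gives $F^{(t)}(O_t) \geq \E F^{(t)}(A) \geq (1-\varepsilon)\OPT = \frac{1}{1+\alpha}\OPT$.
\end{proof}

Theorem \ref{main-theorem} contains the theorem of Lindgren et al., whose threshold in explicit form is $\lceil \frac{4n}{\alpha k}\max\{1, \ln\frac{n}{\alpha k}\} \rceil$. Indeed, $\alpha\ln(1 + \frac{1}{\alpha}) \leq 1$ gives
\[
t^*(\alpha) \leq \frac{n}{\alpha k}\left(1 + \ln\left(1 + \frac{1}{\alpha}\right)\right) \leq \frac{3n}{\alpha k}\max\left\{1, \ln\frac{1}{\alpha}\right\},
\]
and $\frac{1}{\alpha} \leq \frac{n}{\alpha k}$. Their discussion also quotes the bound with $\frac{m}{\alpha k}$ inside the logarithm. That version follows in the same way when $k \leq m$. When $k > m$, every row can be given its best column, so any $t \geq 1$ loses nothing.

Since the theorem bounds the sparse value $F^{(t)}(O_t)$, it also applies to approximate solvers. Any set $S$ with $F^{(t)}(S) \geq \rho F^{(t)}(O_t)$ satisfies $F(S) \geq \frac{\rho}{1+\alpha}\OPT$.

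One might expect so short an argument to be wasteful, especially as the lower bound in \cite{lindgren} is only of order $\frac{n}{\alpha k}$ for small $\alpha$. The next proposition, which is not needed for Theorem \ref{main-theorem}, shows that both the logarithm and the constant are necessary.

\begin{proposition}\label{tight}
For every $\alpha > 0$ and $0 < c < 1$, there are an instance and an integer $t \geq c\, t^*(\alpha)$ for which every choice of $O_t$ has $F(O_t) < \frac{1}{1+\alpha}\OPT$.
\end{proposition}

The construction takes two ingredients from the lower bound in \cite{lindgren}: a valuable column that sparsification erases, and a diagonal block that competes for the budget. Their remaining rows are supported on cyclic intervals of length $t$. We use all sets of size $t$ instead, so that no selection covers these rows better than a random one of the same size. This takes many rows, and we make no claim of tightness under the restriction $m = O(n)$. The calculation is in the appendix.

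\section{Appendix: Full Proofs}

\subsection{Proof of Proposition \ref{tight}}

\begin{proof}
By continuity, we can choose $\varepsilon$ with $\frac{\alpha}{1+\alpha} < \varepsilon < 1$ such that
\[
\lambda := \frac{1}{\varepsilon}\ln\frac{1}{\varepsilon} > c\left(1 + \frac{1}{\alpha}\right)\ln\left(1 + \frac{1}{\alpha}\right).
\]
Put $a = \lambda\varepsilon$, so that $e^{-a} = \varepsilon$. Take $t = k \geq 2$ and $N = k + t + \lceil tk/\lambda \rceil$. The instance has $N$ \textit{ordinary} columns, $k$ \textit{private} columns, and one \textit{hidden} column, so $n = N + k + 1$. As $k \to \infty$ we have $tk/n \to \lambda$. Hence $t \geq c\,t^*(\alpha)$ for all large $k$.

Let $w = 1/\binom{N}{t}$. There are two kinds of rows, and all unspecified entries are zero.
\begin{itemize}
\item For each set $T$ of $t$ ordinary columns, one row has benefit $w$ on the columns of $T$ and benefit $(1 - \frac{1}{k})w$ on the hidden column.
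\item For each private column, one row has benefit $a/k$ on that column.
\end{itemize}
Selecting the hidden column and $k-1$ private columns shows that
\begin{equation}\label{opt-eq}
\OPT \geq \left(1 - \frac{1}{k}\right)(1 + a).
\end{equation}

Sparsification zeroes the hidden column and changes nothing else. Therefore $O_t$ omits the hidden column, since exchanging it for an unused private column would increase $F^{(t)}$. Suppose $O_t$ has $s = xk$ ordinary columns, and so at most $(1-x)k$ private ones. Since $s \leq k$ and $N - k \geq t(1 + k/\lambda)$, the fraction of sets $T$ disjoint from $O_t$ is
\[
\frac{\binom{N-s}{t}}{\binom{N}{t}} = \prod_{r=0}^{s-1}\left(1 - \frac{t}{N-r}\right) \geq \left(1 + \frac{\lambda}{k}\right)^{-s} \geq e^{-\lambda x} \geq \varepsilon - a(x - \varepsilon).
\]
The last step bounds the convex function $e^{-\lambda x}$ by its tangent at $x = \varepsilon$. Together with \eqref{opt-eq}, this gives
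\[
F(O_t) \leq a(1-x) + 1 - \varepsilon + a(x - \varepsilon) = (1-\varepsilon)(1+a) \leq \frac{k}{k-1}(1-\varepsilon)\OPT.
\]
Because $1 - \varepsilon < \frac{1}{1+\alpha}$, the right side is less than $\frac{1}{1+\alpha}\OPT$ for all large $k$.
\end{proof}

\end{document}
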